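\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{url}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\hatv}{\widehat{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\moc}{M_{oc}}
\newcommand{\mpi}{M_{pi}}
\newcommand{\Rs}{R_{s}}
\newcommand{\Rpi}{R_{pi}}

\title{A short robustness proof for selling to\\ a strategic bidder and a profiled agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A seller has one item and two potential buyers, whose valuations are independent draws from a monotone hazard rate distribution. One buyer bids strategically. For the other, the seller has only a prediction, which may be wrong. Caragiannis and Kalantzis proved that the mechanism that trusts the prediction has robustness at most $4e\approx 10.873$, and that the best mechanism that ignores it has robustness at most $(4e+2)/5\approx 2.575$. We give a short, self-contained proof of both results. It consists of one lemma, which compares a valuation with its virtual valuation, and three substitutions into that lemma. It also gives the smaller constants $2e\approx 5.437$ and $e(e+1)/(2e-1)\approx 2.278$. In a separate section, which the short proof does not need, we show that the exact worst-case values are $2e$ and $(e+1/2)/(1+e^{-1/e})\approx 1.902$.
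\end{abstract}

\section{Introduction}\label{sec:intro}

A seller can learn what a buyer is willing to pay by asking for a bid, or by consulting data about her. A bid is reliable only if the buyer has an incentive to tell the truth, and this incentive costs revenue. Data raise no incentive problem, but they can be wrong.

\citet{CK25} introduced a model with one buyer of each kind: a {\em strategic bidder}, and a {\em profiled agent} whose valuation is predicted. Their benchmark is the best expected revenue attainable when the prediction is correct. The {\em robustness} of a mechanism is the factor by which its revenue can fall short of this benchmark when the prediction is unreliable. They analyze the optimal-consistency mechanism $\moc$, which trusts the prediction, and the prediction-ignoring mechanism $\mpi$. Their main result (Theorems 5 and 8 of their paper) is that, for every monotone hazard rate (MHR) distribution, the robustness of $\moc$ is at most $4e$ and that of $\mpi$ is at most $(4e+2)/5$.

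Their proof splits the revenues into auxiliary integrals and uses two inequalities of \citet{DRY10}. The mechanism $\mpi$ is handled indirectly. It is replaced by a proxy with a random price, the revenue of the proxy is bounded in two ways, and the two bounds are balanced over a parameter of the distribution.

We show that these steps can be dropped. Let $v$ be the valuation of the strategic bidder and $w$ the positive part of her virtual valuation. The revenues that we need to bound from below are expectations of non-decreasing functions of $w$. For such a function $g\geq 0$, the MHR property gives
\[
\E[g(w)]\geq \frac1e\,\E[g(v)].
\]
One choice of $g$ bounds the robustness of $\moc$ by $2e$. Two more bound the robustness of $\mpi$ by $e(e+1)/(2e-1)<2.279$.

Section~\ref{sec:prelim} describes the model and writes the revenues in terms of $w$. Section~\ref{sec:warmup} proves the inequality above, and Sections~\ref{sec:oc} and~\ref{sec:pi} apply it to the two mechanisms. This completes the proof of the main result. Section~\ref{sec:tight} goes further and closes the two gaps, $[4.291,10.873]$ and $[1.902,2.575]$, that Caragiannis and Kalantzis left open. Section~\ref{sec:discussion} contains final remarks.

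\paragraph{Related work.}
The closest work is that of \citet{CK25}, and we know of no later proof of their bounds. The tail estimate behind our lemma is their Lemma~2, which we reprove. An equivalent step appears in work on bilateral trade by \citet{BM16}; see Lemma~3.1 and Remark~4 of \citet{Fei22}, who also compares MHR tails with exponential ones, as we do in Section~\ref{sec:tight}. The bound on the benchmark that we use in Section~\ref{sec:pi} is Lemma~6 in an earlier version of the paper of Caragiannis and Kalantzis. Our contribution to the short proof is to apply the tail estimate to the whole revenue at once.

Comparisons of revenue with welfare under the MHR assumption are well established. The case $g(z)=z$ of our lemma is an inequality of \citet{DRY10}, who also proved a factor-$e$ guarantee for the VCG mechanism with lazy reserves. \citet{KY13} generalized this guarantee using an inequality that, for MHR distributions, reads $\E[w\,k(v)]\geq \E[v\,k(v)]/e$ for non-decreasing $k\geq 0$. There, the weight $k$ is evaluated at $v$ on both sides, whereas our mechanisms allocate according to $w$. Other models of selling with unreliable signals about valuations are studied by \citet{LMM25} and \citet{TTW26}.

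\section{Preliminaries}\label{sec:prelim}

The strategic bidder and the profiled agent have independent non-negative valuations $v_s$ and $v_h$, with common distribution $F$, density $f$, and mean $V$. Write $S=1-F$, and let $u\leq\infty$ be the upper end of the support. We assume that $F$ is MHR, i.e., that the hazard rate $h=f/S$ is non-decreasing on $[0,u)$. Since $S(z)=\exp(-\int_0^z h(y)\ud y)$, the tail of $F$ decays at least exponentially.

The virtual valuation $\phi(z)=z-1/h(z)$, taken to be $-\infty$ where $h(z)=0$, is strictly increasing wherever it is finite. For $z\in[0,u)$, let $\phi^{-1}(z)=\inf\{x:\phi(x)\geq z\}$; the proof of Lemma~\ref{lem:main} shows that this set is non-empty. We write $y^+=\max\{y,0\}$ and define
\[
w=\phi(v_s)^+,\qquad R=\E[w].
\]
Note that $w\leq v_s$. The derivative of $-xS(x)$ is $\phi(x)f(x)$. Integrating from $p$ to $u$ gives the identity of \citet{Mye81} for the revenue of a posted price:
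\begin{equation}\label{eq:myerson}
p\,S(p)=\E[w\,\one\{w\geq z\}]\qquad\text{for } p=\phi^{-1}(z).
\end{equation}
In particular, the monopoly price $\phi^{-1}(0)$ earns $R$ from a single agent.

The seller sees a prediction $\hatv$ of $v_h$. It has distribution $F$, and the pair $(\hatv,v_h)$ is independent of $v_s$. The dependence between $\hatv$ and $v_h$ is arbitrary. The profiled agent accepts an offer if and only if the price is at most $v_h$. The two mechanisms are as follows.
\begin{itemize}
\item $\moc$ sells to the strategic bidder at price $\phi^{-1}(\hatv)$ if $\phi(v_s)\geq\hatv$. Otherwise, it offers the item to the profiled agent at price $\hatv$.
\item $\mpi$ sells to the strategic bidder at price $\phi^{-1}(R)$ if $\phi(v_s)\geq R$. Otherwise, it offers the item to the profiled agent at price $\phi^{-1}(0)$.
\end{itemize}

The benchmark $B$ is the expected revenue of $\moc$ when $\hatv=v_h$. Let $\Rs$ be the expected revenue that $\moc$ collects from the strategic bidder, and let $\Rpi$ be the expected revenue of $\mpi$. Applying (\ref{eq:myerson}) with $z=v_h$, $z=\hatv$, and $z=R$, respectively, we get
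\begin{equation}\label{eq:revenues}
B=\E[\max\{w,v_h\}],\qquad
\Rs=\E[w\,\one\{w\geq\hatv\}]=\E[wF(w)],\qquad
\Rpi=\E[\max\{w,R\}].
\end{equation}
The robustness of a mechanism for $F$ is the supremum, over all admissible predictions, of $B$ divided by the expected revenue of the mechanism. It is therefore at most $B/\Rs$ for $\moc$, and equal to $B/\Rpi$ for $\mpi$.

\section{Analysis warm-up}\label{sec:warmup}

The following lemma is the only tool that we need.

\begin{lemma}\label{lem:main}
If $F$ is MHR and $g:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, then $\E[g(w)]\geq \E[g(v_s)]/e$.
\end{lemma}

\begin{proof}
Given $z\in[0,u)$, choose $x>z$ with $S(x)=S(z)/e$. Then
\[
1=\int_z^x h(y)\ud y\leq (x-z)\,h(x),
\]
which says that $\phi(x)\geq z$. So $v_s\geq x$ implies $w\geq z$, and hence $\Pr[w\geq z]\geq\Pr[v_s\geq z]/e$. This is trivially true for $z\geq u$ as well. Every set $\{g\geq t\}$ is empty or of the form $[z,\infty)$, so $\Pr[g(w)\geq t]\geq \Pr[g(v_s)\geq t]/e$. Integrating over $t>0$ proves the lemma.
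\end{proof}

\section{The optimal-consistency mechanism}\label{sec:oc}

\begin{theorem}\label{thm:oc}
For every MHR distribution, the robustness of $\moc$ is at most $2e$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main} with $g(z)=zF(z)$, the symmetry between $v_s$ and $v_h$, and $v_s\geq w$,
\[
\Rs=\E[wF(w)]\geq\frac1e\,\E[v_s\,\one\{v_s\geq v_h\}]
=\frac1{2e}\,\E[\max\{v_s,v_h\}]\geq\frac{B}{2e}.\qedhere
\]
\end{proof}

\section{The prediction-ignoring mechanism}\label{sec:pi}

\begin{theorem}\label{thm:pi}
For every MHR distribution, the robustness of $\mpi$ is at most $\frac{e(e+1)}{2e-1}<2.279$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:main} with $g(z)=z$ gives $R\geq V/e$. With $g(z)=(z-R)^+$, it gives
\[
\Rpi=R+\E[(w-R)^+]\geq R+\frac{V-R}{e}.
\]
Also, $B\leq\E[v_h+w]=V+R$. Hence,
\[
\frac{B}{\Rpi}\leq\frac{e\,(V+R)}{V+(e-1)R}\leq\frac{e(e+1)}{2e-1},
\]
because the middle expression decreases in $R$ and equals the last one at $R=V/e$.
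\end{proof}

Since $2e<4e$ and $2.279<(4e+2)/5$, the main result of \citet{CK25} is now proved.

\section{Tight robustness bounds}\label{sec:tight}

With some more work, we can determine both worst cases exactly. The extremal examples are the shifted exponential distributions $F_c$, for $c\geq 0$, whose tails are $\min\{1,e^{c-z}\}$. They are MHR, and $\phi(z)=z-1$ on their support. Let $A(z)=\E[(w-z)^+]$. By (\ref{eq:myerson}) and (\ref{eq:revenues}),
\begin{equation}\label{eq:A}
A(z)=(p-z)\,S(p)\ \text{ for } p=\phi^{-1}(z),\qquad
B=\E[v_h+A(v_h)],\qquad
\Rpi=R+A(R).
\end{equation}

We start with $\moc$. Caragiannis and Kalantzis also express their bounds in terms of $\chi=(B-V)/V$, obtaining $(\chi+1)/(\chi+\frac1{4e})$ for $\moc$, and they draw the resulting trade-off for $\chi\in[0,\frac1{2e}]$. The next bound is at least as good throughout that range.

\begin{theorem}\label{thm:oc-tight}
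For every MHR distribution, the robustness of $\moc$ is at most $2(\chi+1)/(\chi+1/e)$. Equality holds for $F_c$, where $\chi=\frac{1}{2e(c+1)}$. In particular, the constant $2e$ in Theorem~\ref{thm:oc} cannot be improved.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main} with $g(z)=\E[v_h\,\one\{v_h\leq z\}]$,
\[
\Rs=\E[(w-v_h)^+]+\E[v_h\,\one\{v_h\leq w\}]\geq\chi V+\frac1{2e}\,\E[\min\{v_s,v_h\}].
\]
Adding the inequality $\Rs\geq\frac1{2e}\E[\max\{v_s,v_h\}]$ from the proof of Theorem~\ref{thm:oc}, we get $2\Rs\geq(\chi+1/e)V$. This is the upper bound.

For $F_c$, we have $V=c+1$. The prediction $c+t$ leads to the price $c+t+1$, which the strategic bidder pays with probability $e^{-t-1}$. Also, $A(c+t)=e^{-t-1}$. Integrating against the density $e^{-t}$ gives
\[
B-V=\frac1{2e},\qquad \Rs=\frac{c+1}{2e}+\frac1{4e}=\frac{(\chi+1/e)V}{2}.
\]
As in \citet{CK25}, a cyclic shift removes almost all revenue from the profiled agent. Define $\hatv$ by $F_c(\hatv)=F_c(v_h)+\eps \pmod 1$. She then accepts only if $F_c(v_h)\geq1-\eps$, so her expected payment tends to $0$ with $\eps$. The robustness is therefore exactly $B/\Rs$, which tends to $2e$ as $c\to\infty$.
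\end{proof}

For $\mpi$, define
\[
\rho=\frac{e+1/2}{1+e^{-1/e}}=1.9018\ldots
\]
This is the robustness that \citet{CK25} computed for the exponential distribution. To show that no MHR distribution is worse, we need an elementary inequality.

\begin{lemma}\label{lem:calculus}
Let $t\in[1/e,1]$, $a=te^{-t}$, and $\beta=2+\ln t+\frac1{2e}$. For every $\alpha\in[0,a]$,
\[
\beta-e(1-a)(a-\alpha)\leq\rho\,(t+\alpha).
\]
\end{lemma}

\begin{proof}
First let $\alpha=a$. The function $\psi(t)=\rho(t+a)-\beta$ vanishes at $t=1/e$. It satisfies $t\psi'(t)=\rho\,m(t)-1$, where $m(t)=t+t(1-t)e^{-t}$. On $[0,1]$, we have $m'(t)=1+(1-3t+t^2)e^{-t}\geq 1-e^{-t}\geq0$. Since $\rho\,m(1/e)>1.9\cdot0.528>1$, the function $\psi$ is increasing on $[1/e,1]$. Thus $\beta\leq\rho(t+a)$.

If $a\leq0.3$, then $e(1-a)\geq0.7e>\rho$, and the claim for all $\alpha\leq a$ follows. If $a>0.3$, then $a(1-a)>0.21$, because $a\leq1/e$. Using $\ln(\rho t)\leq\rho t-1$, we get
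\[
\beta-ea(1-a)\leq\rho t+1-\ln\rho+\frac1{2e}-0.21e<\rho t+1-0.64+0.19-0.57<\rho t.
\]
So the claim holds at $\alpha=0$ as well as at $\alpha=a$, and both of its sides are affine in $\alpha$.
\end{proof}

\begin{theorem}\label{thm:pi-tight}
For every MHR distribution, the robustness of $\mpi$ is at most $\rho$. Equality holds for the exponential distribution.
\end{theorem}

\begin{proof}
The monopoly price is positive, since $h$ is bounded near $0$. Rescale the valuations so that it equals $1$. Then $R=S(1)$, and $h(x)<1/x$ for $x<1$, while $h(x)\geq1/x$ for $1<x<u$. By monotonicity, $h\leq1$ to the left of $1$ and $h\geq1$ to the right of it. Hence, $R\in[1/e,1]$ and
\[
S(z)\leq G(z):=\min\{1,Re^{1-z}\}\qquad\text{for all } z\geq0.
\]
Here $G$ is the tail of $F_c$ with $c=1+\ln R\in[0,R]$. Define $a$ and $\beta$ as in Lemma~\ref{lem:calculus} with $t=R$, and let $\alpha=A(R)$.

By (\ref{eq:A}) and the inequality $ye^{1-y}\leq1$, we have $A(z)\leq(p-z)Re^{1-p}\leq Re^{-z}$. In particular, $\alpha\in[0,a]$. It also follows that
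\[
B\leq\E[v_h+Re^{-v_h}]=R+\int_0^\infty(1-Re^{-z})\,S(z)\ud z.
\]
With $G$ in place of $S$, the right-hand side would be $c+1+Re^{-c}/2=\beta$. The weight $1-Re^{-z}$ is non-negative, and it is at least $1-a$ for $z\geq R$. Therefore,
\[
B\leq\beta-(1-a)\int_R^\infty\big(G(z)-S(z)\big)\ud z.
\]
Now, $\int_R^\infty G(z)\ud z=ea$, and $\int_R^\infty S(z)\ud z=\E[(v_s-R)^+]\leq e\alpha$ by Lemma~\ref{lem:main}. By Lemma~\ref{lem:calculus},
\[
B\leq\beta-e(1-a)(a-\alpha)\leq\rho\,(R+\alpha)=\rho\,\Rpi.
\]
Finally, for $F_0$ we have $B=1+\frac1{2e}$, $R=1/e$, and $A(R)=e^{-1-1/e}$, so $B/\Rpi=\rho$.
\end{proof}

\section{Discussion}\label{sec:discussion}

No truthful mechanism has better worst-case robustness than $\mpi$. Indeed, suppose that the prediction is independent of $v_h$. An offer to the profiled agent then earns at most $R$ in expectation. By Myerson's identity, the total revenue is at most $\E[\max\{w,R\}]=\Rpi$, and so the exponential distribution forces robustness at least $\rho$.

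Independent predictions also give the negative result of \citet{CK25} for regular distributions. In their example, $S(z)=(1+z)^{-\gamma}$ with $\gamma>1$. Each agent faces a price that is independent of her valuation, so she pays at most $\sup_p pS(p)\leq1$ in expectation. On the other hand, $B\geq V=1/(\gamma-1)$, which is unbounded as $\gamma\to1$.

We have determined the robustness of the two extreme mechanisms, one that trusts the prediction fully and one that ignores it. We leave open the best robustness attainable when the revenue under correct predictions must be a prescribed fraction of the benchmark.

\end{document}
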